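\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Bounding the Gradients of Fourier Recurrent Units\\ via the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradients in a recurrent network can grow or decay exponentially with the length $T$ of the input. Zhang, Lin, Song and Dhillon designed the Fourier Recurrent Unit (FRU) to prevent this. Their main theorem says that back-propagation through a linear FRU changes the norm of the gradient by a factor between $e^{-2\sigma}$ and $e^{\sigma}$, where $\sigma$ measures the size of the recurrent weights. In this paper we obtain both bounds from one use of the triangle inequality on the gradient vector. The printed statement needs corrections. In particular, its lower bound is guaranteed if and only if $\sigma/T\le 0.7968\ldots$, and our proof covers this whole range, for any number of frequencies. We also give a short proof of their lemma on the expressive power of the Fourier basis.
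\end{abstract}

\section{Introduction}\label{sec:intro}

A recurrent network learns a long term dependency through a gradient that has to travel back over many time steps. If each step rescales that gradient by a fixed factor other than one, it vanishes or explodes \cite{bsf94}. The Fourier Recurrent Unit (FRU) of Zhang, Lin, Song and Dhillon \cite{zlsd18} keeps a running sum of hidden states, weighted by cosines and divided by the sequence length $T$. The main theorem about it \cite[Theorem 5.2]{zlsd18} gives lower and upper gradient bounds that do not depend on $T$, when the activation is the identity.

The proof in \cite{zlsd18} treats a single frequency. It unrolls the state in closed form, estimates the extreme singular values of a product of matrices, splits the time steps according to the sign of the cosine, and handles the two bounds separately. None of these steps is needed. Our contributions are the following:
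\begin{itemize}
\item We prove both gradient bounds in a few lines, for the full update rule, by comparing the gradients at two adjacent times (Theorem~\ref{thm:main}). In the setting analyzed in \cite{zlsd18}, the constants are the original ones.
\item We show that the printed theorem is false without three corrections, and that each correction we make is forced (Claims~\ref{cla:sharp} and~\ref{cla:order}). The lower bound needs $\sigma\le 0.7968\ldots\cdot T$. A unit with $M$ stacked blocks needs a factor $\sqrt M$ in the exponent. The weight product is $W_2W_1$ rather than $W_1W_2$.
\item We give a short proof of the Fourier approximation result \cite[Lemma 4.2]{zlsd18}. The same argument disproves \cite[Theorem 4.4]{zlsd18}, which asserts that decaying exponentials cannot approximate a certain polynomial.
\end{itemize}

Section~\ref{sec:related} compares our argument with earlier ones, and Section~\ref{sec:fru} recalls the model. Section~\ref{sec:basis} treats expressive power. Section~\ref{sec:grad}, which does not depend on Section~\ref{sec:basis}, proves the main theorem. Section~\ref{sec:conclusion} concludes, and the appendix checks the examples.

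\section{Related Work}\label{sec:related}

The FRU replaces the exponential moving averages of the statistical recurrent unit \cite{ops17} by Fourier statistics. It was later rederived within the HiPPO framework \cite{gderr20}. The only proof of its gradient theorem that we know is the original one. That proof uses two invalid steps: the identity $\sigma_{\min}(I+aW)=1+a\sigma_{\min}(W)$ for $a>0$, which fails for $W=-I$, and the inequality $1-x\ge e^{-2x}$ on $[0,1]$, which fails near $1$.

The closest arguments come from residual networks. Hardt and Ma \cite{hm17} bound gradients from below through the smallest singular values of near-identity factors. Kusupati et al.\ \cite{ksbkjv18} bound the condition number of a product of such factors, in a recurrent network with step size $O(1/T)$. Zaeemzadeh, Rahnavard and Shah \cite[Theorem 1 and Corollary 1]{zrs18} show that one residual block changes the gradient norm by a factor in $[1-\delta,1+\delta]$, using singular values and a Neumann series for the inverse Jacobian. Behrmann et al.\ \cite[Lemma 2]{bgcdj19} apply the triangle inequality to the forward map of a block, to bound its Lipschitz constant and that of its inverse.

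Our one-step estimate is the one in \cite{zrs18}, and we obtain it by the device used in \cite{bgcdj19}. Neither is new. Applying the device directly to the gradient vector removes the inverse, the smallest singular value and the matrix product from the argument. This eliminates most of the proof in \cite{zlsd18}. Compared with a proof that one could assemble from the residual network literature, the saving is modest.

On expressive power, \cite{zlsd18} adapts an argument of Chen, Kane, Price and Song \cite{ckps16}, based on Taylor tails and Vandermonde matrices. For complex signals, the substitution $t\mapsto(e^{\mathbf{i}\omega t}-1)/(\mathbf{i}\omega)$ gives a shorter route; see R.~Zhang \cite[Section 4]{z26}. Applied as it stands to degree $2d$, it uses $2d$ harmonics and a constant, whereas the lemma in \cite{zlsd18} allows $d+1$ harmonics and no constant. We instead use the classical description of exponential sums by differential equations, in which polynomials arise when the exponents coalesce \cite{b86}.

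\medskip
{\bf Notation.} For a vector, $\|\cdot\|$ is the Euclidean norm. For a matrix it is the spectral norm, so $\|A\|=\|A^\top\|=\sigma_{\max}(A)$. The all-ones vector is $\one$, and $\mathbf{i}=\sqrt{-1}$. We write $\kappa=0.7968\ldots$ for the positive root of $e^{-2x}=1-x$. The function $e^{-2x}$ is strictly convex and meets the line $1-x$ at $0$ and $\kappa$, so
\begin{align}\label{eq:kappa}
e^{-2x}\le 1-x \quad\Longleftrightarrow\quad 0\le x\le\kappa .
\end{align}
Statement numbers in \cite{zlsd18} refer to the arXiv version.

\section{Fourier Recurrent Unit}\label{sec:fru}

Given inputs $x^{(0)},\dots,x^{(T-1)}$ and an initial state $u^{(0)}$, the FRU computes, for $t=1,\dots,T$,
\begin{align}\label{eq:fru}
g^{(t)} &= \phi(W_1u^{(t-1)}+b_1) &&\in\R^{n_g},\notag\\
h^{(t)} &= \phi(W_2g^{(t)}+Ux^{(t-1)}+b_2) &&\in\R^{n_h},\\
u^{(t)} &= u^{(t-1)}+\tfrac1T\,C^{(t)}h^{(t)} &&\in\R^{Mn_h}.\notag
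\end{align}
The activation $\phi$ acts coordinatewise. The matrix $C^{(t)}$ is a vertical stack of $M$ diagonal $n_h\times n_h$ blocks. Each diagonal entry has the form $\cos(2\pi f_kt/T+\theta_k)$ for a frequency $f_k$ and a phase $\theta_k$. No block lengthens a vector, so
\begin{align}\label{eq:cnorm}
\|C^{(t)}\|\le\sqrt M .
\end{align}
The proof in \cite{zlsd18} concerns $C^{(t)}=\cos(2\pi ft/T+\theta)I$, which is a special case of $M=1$.

\paragraph{Gradients.} The unit is \emph{linear} when $\phi$ is the identity. As in \cite{zlsd18}, the loss $L$ is a differentiable function of the final state $u^{(T)}$. With the weights and inputs fixed, we write
\[
p_t=\frac{\partial L}{\partial u^{(t)}}
\]
for the gradient propagated back to time $t$, viewed as a column vector.

\section{Fourier Basis}\label{sec:basis}

In this section we treat Fourier sums and decaying exponentials together, starting from one lemma.

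\begin{lemma}\label{lem:ode}
Let $\lambda_1,\dots,\lambda_n$ be distinct complex numbers forming a set closed under conjugation. Let $Q$ be a real polynomial of degree less than $n$, and let $T,\epsilon>0$. For every sufficiently small $\omega>0$, some real-valued linear combination of $e^{\omega\lambda_1t},\dots,e^{\omega\lambda_nt}$ is within $\epsilon$ of $Q(t)$ for all $t\in[0,T]$.
\end{lemma}

\begin{proof}
For $\omega\ge0$, let $x_\omega$ be the solution of
\[
\prod_{j=1}^n\Big(\frac{\mathrm d}{\mathrm dt}-\omega\lambda_j\Big)x=0
\]
whose derivatives of orders $0,\dots,n-1$ at $t=0$ equal those of $Q$. The equation and the initial data are real, so $x_\omega$ is real. For $\omega>0$ the characteristic roots are distinct, so $x_\omega$ has the required form. For $\omega=0$ the solution is $Q$.

Now $x_\omega(t)$ is the first coordinate of $e^{tA_\omega}v$, where $v$ is the vector of initial data and $A_\omega$ is the companion matrix of the equation. The entries of $A_\omega$ are polynomials in $\omega$. Hence $(\omega,t)\mapsto x_\omega(t)$ is uniformly continuous on $[0,1]\times[0,T]$, and $x_\omega\to Q$ uniformly as $\omega\to0$.
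\end{proof}

\subsection{Fitting Polynomials with Fourier Sums}

Taking the exponents $\pm\mathbf{i},\dots,\pm(d+1)\mathbf{i}$ and $f=\omega/(2\pi)$ gives the following.

\begin{corollary}
For every real polynomial $Q$ of degree at most $2d+1$ and all $T,\epsilon>0$, there are $f>0$ and real $\alpha_j,\beta_j$ such that
\[
\Big|Q(t)-\sum_{j=1}^{d+1}\big(\alpha_j\cos(2\pi fjt)+\beta_j\sin(2\pi fjt)\big)\Big|\le\epsilon
\qquad\text{for all }t\in[0,T].
\]
\end{corollary}

This contains \cite[Lemma 4.2]{zlsd18}, with every phase equal to $-\pi/2$. The frequency $f$ is chosen after $Q$, $T$ and $\epsilon$.

\subsection{Fitting Polynomials with Decaying Exponentials}

Taking the exponents $-1,\dots,-(d+1)$ and $\alpha_j=e^{-j\omega}$ gives the following.

\begin{corollary}
For every real polynomial $P$ of degree at most $d$ and all $T,\epsilon>0$, there are $\alpha_j\in(0,1)$ and real $c_j$ such that $|P(t)-\sum_{j=1}^{d+1}c_j\alpha_j^t|\le\epsilon$ for all $t\in[0,T]$.
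\end{corollary}

Thus no nonzero polynomial has relative $L^1$ distance bounded below from all such sums, contrary to \cite[Theorem 4.4]{zlsd18}. The argument given there assumes that such a sum has at most two zeros. However, $z(z-\frac12)(z-\frac14)(z-\frac18)$ with $z=2^{-t}$ vanishes at $t=1,2,3$.

\section{Vanishing and Exploding Gradients}\label{sec:grad}

In this section we prove the main theorem, and then show that its differences from the printed statement are necessary.

\paragraph{Gradient bounds for the linear unit.}

\begin{theorem}\label{thm:main}
Consider the update rule \eqref{eq:fru} with $\phi$ the identity, and let $\sigma=\sqrt M\,\sigma_{\max}(W_2W_1)$. For every $0\le T_0\le T$,
\[
e^{-2\sigma}\left\|\frac{\partial L}{\partial u^{(T)}}\right\|
\le\left\|\frac{\partial L}{\partial u^{(T_0)}}\right\|
\le e^{\sigma}\left\|\frac{\partial L}{\partial u^{(T)}}\right\|,
\]
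where the upper bound always holds, and the lower bound holds whenever $\sigma\le\kappa T$.
\end{theorem}

\begin{proof}
Put $\delta=\sigma/T$. The chain rule gives
\[
p_{t-1}=p_t+\tfrac1T\,(C^{(t)}W_2W_1)^\top p_t ,
\]
and by \eqref{eq:cnorm} the last term has norm at most $\delta\|p_t\|$. Therefore
\begin{align}\label{eq:step}
e^{-2\delta}\|p_t\|\le(1-\delta)\|p_t\|\le\|p_{t-1}\|\le(1+\delta)\|p_t\|\le e^{\delta}\|p_t\|,
\end{align}
where the two middle steps are the triangle inequality, and only the first step, which is \eqref{eq:kappa}, uses $\delta\le\kappa$. Apply \eqref{eq:step} for $t=T,\dots,T_0+1$ and use $(T-T_0)\delta\le\sigma$.
\end{proof}

\begin{remark}
The proof uses only that the Jacobian of $u^{(t-1)}\mapsto C^{(t)}h^{(t)}$ has norm at most $\sigma$. So the cosines may be replaced by any functions bounded by $1$ in absolute value, which gives the corrected form of \cite[Corollary C.1]{zlsd18}. The proof also covers every differentiable activation with $|\phi'|\le1$, on taking $\sigma=\sqrt M\|W_1\|\|W_2\|$; compare \cite[Corollary 1]{zrs18}.
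\end{remark}

\paragraph{Necessity of the corrections.}
The statement in \cite{zlsd18} has $\sigma_{\max}(W_1W_2)$ in place of $\sigma$. It has no condition on $T$, although its proof assumes that this norm is less than $T$. The next two claims are verified in Appendix~\ref{app:examples}.

\begin{claim}\label{cla:sharp}
Let $M,T\ge1$ be integers and let $\sigma>0$. Among linear units with $M$ blocks and $\sqrt M\|W_2W_1\|=\sigma$, the ratio $\|p_0\|/\|p_T\|$ takes each of the values
\[
(1+\sigma/T)^T\qquad\text{and}\qquad\big(\max\{1-\sigma/T,\,0\}\big)^T .
\]
\end{claim}

By \eqref{eq:kappa}, the second value is less than $e^{-2\sigma}$ whenever $\sigma>\kappa T$. So Theorem~\ref{thm:main} gives the lower bound for exactly those pairs $(\sigma,T)$ for which it is always true. This is already the case for a single frequency. The first value tends to $\exp(\sqrt M\|W_2W_1\|)$ as $T\to\infty$, so the factor $\sqrt M$ in the upper bound cannot be reduced.

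\begin{claim}\label{cla:order}
For every $T\ge1$ there are a linear unit with $M=1$ and $W_1W_2=0$, and a loss, such that $\|p_T\|=1$ and $\|p_0\|=\sqrt2$.
\end{claim}

So the order of the product matters. This is only a slip of notation in \cite{zlsd18}, whose proof uses $W_1W_2$ as the name of the matrix taking $u^{(t-1)}$ to $h^{(t)}$. With that reading and $M=1$, the two bounds of Theorem~\ref{thm:main} are identical to the printed ones.

\section{Conclusion}\label{sec:conclusion}

We have derived the gradient theorem for Fourier Recurrent Units from one fact: each backward step moves the gradient by at most $\sigma/T$ times its length. The proof handles both bounds and all frequencies at once, over the whole range of $(\sigma,T)$ in which the bounds are valid. It makes no use of oscillation. A natural next question is how much cancellation among well separated frequencies improves the exponent.

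\appendix
\section*{Appendix}
\section{Extremal Examples}\label{app:examples}

Nothing in this section is used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Claim~\ref{cla:sharp}]
Take $n_g=n_h=1$, so that the state lies in $\R^M$. Let
\[
W_1=\frac{\sigma}{M}\one^\top,\qquad W_2=1,\qquad L=\one^\top u^{(T)} .
\]
Then $\sqrt M\|W_2W_1\|=\sigma$ and $p_T=\one$. For $k=1,\dots,M$, give block $k$ the frequency $f_k=(k-1)T$ and a common phase $\theta$. At integer times $C^{(t)}=(\cos\theta)\one$, so
\[
(C^{(t)}W_2W_1)^\top\one=(\sigma\cos\theta)\one,
\qquad\text{and hence}\qquad
p_0=\Big(1+\frac{\sigma\cos\theta}{T}\Big)^{T}\one .
\]
The choices $\cos\theta=1$ and $\cos\theta=-\min\{1,T/\sigma\}$ give the two values.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cla:order}]
Take $n_g=n_h=2$ with frequency and phase zero, so that $C^{(t)}=I$. Let $L$ be the first coordinate of $u^{(T)}$, and let
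\[
W_1=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad
W_2=\begin{pmatrix}0&1\\0&0\end{pmatrix}.
\]
Then $W_1W_2=0$ and $W_2W_1=W_2$. Starting from $p_T=(1,0)^\top$, each backward step adds $(0,1/T)^\top$. Hence $p_0=(1,1)^\top$.
\end{proof}

\end{document}
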